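# Linear Swap Regret without Fixed Points: A Simple Adaptive Procedure for Polyhedral and Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard learners for linear swap regret choose a deviation and play its fixed point. We show that it suffices to apply the deviation once, to the strategy played in the previous round. Each player either repeats its last strategy or modifies it by a deviation drawn with probability exponential in that deviation's regret. Suppose all $n$ players follow this rule with full-information feedback. In perfect-recall extensive-form games with at most $M$ terminal sequences per player, play is pure, and realized linear swap regret is $\mathcal O(M^8\sqrt{nT\log(2/\delta)})$ with probability $1-\delta$. This is a counterpart of the simple adaptive procedure of Hart and Mas-Colell (2000) for linear and extensive-form correlated equilibria. With occasional resets, the rule has regret $\widetilde{\mathcal O}(\operatorname{poly}(n,M)T^{3/5})$ on polytopes with at most $M$ facets. For any finite deviation class $\Phi$ in any finite game, it has regret $\widetilde{\mathcal O}((n\log|\Phi|)^{1/3}T^{2/3})$. In extensive form, deterministic one-step rules attain the rate $\sqrt T$ against adaptive adversaries and, with a log barrier, $\widetilde{\mathcal O}(T^{1/3})$ in self-play. The proofs show that averaged affine self-maps of a polytope have trajectories of polynomial length, and that on treeplexes whole trajectories are stable under relative perturbations. Neither statement needs a spectral gap.

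## 1 Introduction

Hart and Mas-Colell (2000) gave two ways to learn a correlated equilibrium. In the first, a player turns its regrets into a Markov chain and plays the stationary distribution. In the second, it takes one step of that chain from the action it has just played. The second is their *simple adaptive procedure*, and it reaches equilibrium without any player solving an equation.

It is the first method that has been extended to large strategy spaces. Gordon et al. (2008) replace the stationary distribution by a fixed point of a learned deviation. This reduction underlies the dynamics for extensive-form correlated equilibrium (EFCE; Farina et al., 2022a) and for linear correlated equilibrium, where the deviations are all affine self-maps of the strategy set (Farina and Pipis, 2023; Zhang et al., 2024a; Daskalakis et al., 2025). Pollatos and Marchesi (2026) proved that these fixed points are stable in perfect-recall extensive-form games (EFGs), and deduced logarithmic regret in self-play.

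Extending the second method raises two difficulties. The chain now runs on exponentially many contingent plans, and its mixing time can exceed the horizon, so play need not be close to a fixed point. In addition, the players' chains become correlated through their regrets.

> **Q1:** *Can players reach linear correlated equilibrium at a polynomial rate by applying one random deviation per round to their previous strategy?*

There is also a deterministic version of the question. An implementation that finds the fixed point by power iteration could perform a single warm-started iteration in each round.

> **Q2:** *In EFGs, does one iteration per round preserve $\sqrt T$ adversarial regret, and can it give $o(\sqrt T)$ regret in self-play?*

The answer to both questions is yes.

**Theorem 1 (Main results).** *Consider $n$-player games with multi-affine losses in $[0,1]$, full-information feedback and a known horizon $T\ge3$. Let $M$ bound the number of terminal sequences per player in an EFG, or the number of facets per player in a polyhedral game.*

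*(i) If all players use the sampled mode of Algorithm 1, then with probability at least $1-\delta$ each has realized regret at most $\sqrt{\log(2/\delta)}$ times*

$$
\begin{cases}
\mathcal O(M^8\sqrt{nT}) & \text{for all linear deviations in a perfect-recall EFG},\\
\widetilde{\mathcal O}(\operatorname{poly}(n,M)\,T^{3/5}) & \text{for all linear deviations in a polyhedral game},\\
\mathcal O((n\log N)^{1/3}T^{2/3}) & \text{for any } N\ge2 \text{ deviations per player in a finite game}.
\end{cases}
$$

*In the first case play is pure, and a round costs each player $\mathcal O(M^2)$ real operations.*

*(ii) Against an adaptive adversary, the averaged mode has linear swap regret $\mathcal O(M^{11/2}\sqrt T)$ in a perfect-recall EFG. On any compact convex set, its regret against $N\ge2$ affine deviations is $\mathcal O((\log N)^{2/5}T^{3/5})$.*

*(iii) In a perfect-recall EFG, if all players use the one-step rule (6), each has linear swap regret $\mathcal O(n^{4/3}M^{11}T^{1/3}\log^{2/3}T)$.*

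Trigger deviations are linear, so part (i) also gives convergence to EFCE. Its last bound does not depend on the number of actions. The dependence $\sqrt T$ in part (ii) is optimal, since linear swap regret dominates external regret. We do not claim that the other exponents are optimal, and we have not optimized the powers of $M$.

**Technical overview.** Without a fixed point, regret acquires an extra term: the loss a player would have saved by taking its next step one round early. In self-play we solve a Poisson equation for this term. Because deviations are affine and losses are multi-affine, the solution involves only the *mean* trajectories $x,Px,P^2x,\dots$ of the individual players. The chain on pure plans never has to be analyzed. Theorem 4 reduces regret to the length of these trajectories and their sensitivity to $P$.

A reset of strength $\lambda$ bounds both quantities by $\mathcal O(\lambda^{-1/2})$ for every deviation class. On a polytope we bound the length without a reset. A nonnegative matrix representation keeps the eigenvalues of $P$ in a sector, which controls the generating function of the trajectory on the unit circle. On a treeplex we also bound the sensitivity without a reset. The trace inequality of Pollatos and Marchesi makes the weights in a cycle decomposition of $P$ stable, and the sector carries this stability to every frequency.

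**Table 1.** Dependence of cumulative regret on $T$. Logarithms and polynomial size factors are omitted.

| Reference | Setting | Comparator | Strategy selection | Regret |
|---|---|---|---|---|
| Hart and Mas-Colell (2000) | Normal form; self-play | Swap | One random step | $o(T)$ |
| Greenwald et al. (2008) | Normal form; adversarial | Internal | One step | $o(T)$ |
| Farina and Pipis (2023); Zhang et al. (2024a) | EFGs; adversarial | Linear | Fixed point | $T^{1/2}$ |
| Pollatos and Marchesi (2026) | EFGs; self-play | Linear | Fixed point | Logarithmic |
| **This work** | EFGs; self-play | Linear | One random step | $T^{1/2}$ |
| **This work** | Polytopes; self-play | Linear | One random step | $T^{3/5}$ |
| **This work** | Finite games; self-play | Any finite class | One random step | $T^{2/3}$ |
| **This work** | EFGs; adversarial | Linear | One step | $T^{1/2}$ |
| **This work** | EFGs; self-play | Linear | One step | $T^{1/3}$ |

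## 2 Further Related Work

**One-step procedures in normal form.** Cahn (2004) extends the theorem of Hart and Mas-Colell to other functions of the regrets and to slowly reacting opponents. Young (2004) and Greenwald et al. (2008) study deterministic one-step rules. Benaïm and Raimond (2010) analyze self-interacting chains under mixing conditions. These works treat an explicitly listed action set. Our use of a Poisson equation follows the standard method of stochastic approximation (Benveniste et al., 1990), but our estimates of its solution use no mixing bound.

**Other substitutes for the fixed point.** Zhang et al. (2024b) find an $\varepsilon$-approximate fixed point in expectation with $\mathcal O(1/\varepsilon)$ evaluations per round. Anagnostides et al. (2026) and Farina and Perdomo (2026) replace the fixed point by other per-round subproblems. Dagan et al. (2024) and Peng and Rubinstein (2024) avoid it, using a number of rounds exponential in $1/\varepsilon$. One could also spread a linear solve over many rounds. Our results show that the unmodified one-step rule already works. This is consistent with Hazan and Kale (2007), who extract approximate fixed points from an entire run of a learner.

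**Analytic tools.** Our reset estimate adapts the regenerative argument of Pollatos and Marchesi (2026) to finite, time-varying trajectories. The eigenvalue sector for nonnegative matrices goes back to Dmitriev and Dynkin (1946), and the cycle decomposition is classical (Kalpazidou, 1995). Passing from resolvents to powers through the arc length of a rational function comes from work on the Kreiss matrix theorem (LeVeque and Trefethen, 1984; Spijker, 1991).

## 3 Preliminaries

**Games and the strategy norm.** Player $i$ has a compact convex strategy set $Q_i$ of finite dimension and a multi-affine loss $L_i:\prod_jQ_j\to[0,1]$. We drop the player index when possible and ignore singleton strategy sets. A *test* is an affine function $f:Q\to[0,1]$. Following Pollatos and Marchesi, put
$$\|u-v\|=\sup_{f\text{ test}}|f(u)-f(v)|.$$
This defines a norm on $\operatorname{span}(Q-Q)$. The diameter of $Q$ is at most one, and affine self-maps are nonexpansive. When two players' strategies vary and the others are fixed,
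$$|L(u,v)-L(u',v)-L(u,v')+L(u',v')|\le2\|u-u'\|\,\|v-v'\|,\tag{1}$$
because $L(u,\cdot)-L(u',\cdot)$ is affine and bounded in absolute value by $\|u-u'\|$. We write $\operatorname{osc}$ for the supremum of a function minus its infimum.

**Online learning and regret.** After playing $x^t$, a player observes its loss function $f^t$, which is a test. In a game, $f_i^t=L_i(\cdot,x_{-i}^t)$. For a class $\Phi$ of affine self-maps, define
$$r^t(\phi)=f^t(x^t)-f^t(\phi(x^t)),\qquad R^t=\sum_{s\le t}r^s,\qquad \operatorname{Reg}(t)=\sup_{\phi\in\Phi}R^t(\phi).$$
If every player has $\operatorname{Reg}(T)\le\varepsilon T$, the empirical distribution of play is an $\varepsilon$-approximate $\Phi$-equilibrium. Taking all affine self-maps gives linear swap regret and linear correlated equilibrium. Arbitrary maps on the actions of a finite game are covered by extending them affinely to the simplex.

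A prior $\mu$ on $\Phi$ has *complexity* $H\ge1$ if, for every play sequence, $\eta>0$ and $t\le T$,
$$\operatorname{Reg}(t)\le1+\frac1\eta\Big(H+\log\int e^{\eta R^t}d\mu\Big).\tag{2}$$
The uniform prior on a finite class has complexity $\max\{1,\log|\Phi|\}$. The uniform prior on a compact convex class of dimension $d\ge1$ has complexity $d\log T$. Indeed, for a maximizer $\phi^*$, the set $(1-1/T)\phi^*+\Phi/T$ has measure $T^{-d}$, and $R^t\ge R^t(\phi^*)-1$ on it.

**Polytopes and extensive-form games.** In a perfect-recall EFG, $Q$ is the sequence-form polytope, also called a treeplex. We write $ja$ for the sequence ending with action $a$ at information set $j$, and $\operatorname{par}(j)$ for the sequence preceding $j$. Information sets with one action are suppressed. A player with $m$ terminal sequences then has at most $2m$ sequences and $m$ information sets. We use the following results.

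**Proposition 2 (Pollatos and Marchesi, 2026, Proposition 2, Section 5.3 and Lemma 7).** *Let $Q$ be a polytope with $m$ facets or a treeplex with $m$ terminal sequences.*

*(i) Up to affine isomorphism, $Q$ is the intersection of $\mathbb R^m_+$ with an affine subspace that misses the origin. The nonnegative matrices preserving this subspace form a compact polytope $\mathcal Z$, and they induce exactly the affine self-maps of $Q$. The set $\mathcal Z$ contains an entrywise positive matrix, and every such matrix in $\mathcal Z$ has spectral radius one.*

*(ii) For a treeplex, every $A\in\mathcal Z$ is nonexpansive in a common norm built recursively from the absolute values of the coordinates by sums and maxima over disjoint blocks. For any norm of this kind, $\|X\|_{\rm op}<1$ and $\|Y\|_{\rm op}\le1$ imply*
$$\operatorname{tr}\big((I-X)^{-1}(I-Y)\big)\ge0.$$

## 4 Algorithmic Framework

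**Algorithm 1** (one-step rule)

*Input:* a class $\Phi$ with prior $\mu$, a strategy $x^1$, and parameters $\eta>0$ and $\lambda\in[0,1)$.

For $t=1,2,\dots$:

1. Play $x^t$, observe $f^t$, and update $R^t$.
2. Let $w^t$ be the law on $\Phi$ proportional to $e^{\eta R^t}\mu$.
3. *Sampled mode:* with probability $\lambda$, reset to $x^{t+1}=x^1$. Otherwise toss a fair coin. On heads, keep $x^{t+1}=x^t$. On tails, draw $\phi\sim w^t$ and set $x^{t+1}=\phi(x^t)$.

   *Averaged mode:* let $x^{t+1}$ be the mean of this random point.

Players randomize independently. For a law $w$ on $\Phi$, define the mean step
$$P_w(x)=\lambda x^1+\tfrac{1-\lambda}2\big(x+\mathbb E_{\phi\sim w}\phi(x)\big),$$
and write $P_t=P_{w^t}$. In both modes, the conditional mean of $x^{t+1}$ is $P_tx^t$.

Two laws are *$\varepsilon$-close* if their density ratio lies in $[e^{-\varepsilon},e^{\varepsilon}]$. Two nonnegative matrices are $\varepsilon$-close if $e^{-\varepsilon}A\le A'\le e^\varepsilon A$ entrywise. Since $\operatorname{osc}r^t\le1$, the laws $w^{t-1}$ and $w^t$ are $\eta$-close.

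**The class for polytopes.** We take the uniform prior on $\mathcal Z$, so $H=m^2\log T$ suffices.

**The class for EFGs.** We take the uniform prior on pure untimed communication deviations, which we call *programs*. A program builds a new plan by querying the old one. It starts at the pairs $(j,\varnothing)$ with $\operatorname{par}(j)=\varnothing$. At each pair $(j,\sigma)$ that it reaches, it makes one of two kinds of choice.

- It *plays* an action $a$ at $j$, and continues at every $(j',\sigma)$ with $\operatorname{par}(j')=ja$.
- It *queries* an information set $k$ with $\operatorname{par}(k)=\sigma$, and continues at $(j,kb)$ for every action $b$ at $k$.

The coordinate $\phi(x)_{ja}$ is the sum of $x_\sigma$ over the pairs $(j,\sigma)$ at which the program plays $a$. Programs send pure plans to pure plans, and their convex hull is the set of all linear deviations (Zhang et al., 2024a, Theorem 4.1).

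Distinct branches of a program have incomparable first or second coordinates, so each pair is reached at most once. A program is therefore determined by a subset of at most $(2m)^2+m^2$ possible choices, and $H=5m^2$ suffices.

## 5 Regret Analysis

Section 5.1 bounds regret in terms of two properties of trajectories. Sections 5.2–5.4 establish these properties under increasingly strong geometric assumptions. Throughout, $H$ bounds the complexity of every player's prior. Whenever a prescribed $\lambda$ is at least one, the stated regret bound is trivial.

### 5.1 General regret bound

Define the *one-step gain* $g^t=f^t(x^t)-f^t(P_tx^t)$.

**Lemma 3.** *In either mode, for every $T'\le T$,*
$$\operatorname{Reg}(T')\le\frac H\eta+1+3\lambda T+2\sum_{t\le T'}g^t.$$

*Proof.* Let $Z_t=\int e^{\eta R^t}d\mu$. Jensen's inequality gives
$$Z_{t-1}/Z_t=\mathbb E_{w^t}e^{-\eta r^t}\ge\exp(-\eta\,\mathbb E_{w^t}r^t).$$
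Hence $\log Z_{T'}\le\eta\sum_{t\le T'}\mathbb E_{w^t}r^t$. Also,
$$g^t=\tfrac{1-\lambda}2\,\mathbb E_{w^t}r^t+\lambda\big(f^t(x^t)-f^t(x^1)\big),$$
so $\mathbb E_{w^t}r^t\le2g^t+3\lambda$. Now apply (2). ∎

**Theorem 4 (Trajectories-to-regret).** *Suppose $B\ge1$ and $S$ are such that, for every player, every strategy $x$ and all $\eta$-close laws $w,w'$,*
$$\sum_{s\ge0}\|P_w^{s+1}x-P_w^sx\|\le B,\qquad\sup_{s\ge0}\|P_{w'}^sx-P_w^sx\|\le S\eta.\tag{3}$$
*In sampled self-play, with probability at least $1-\delta$, every player satisfies*
$$\max_{T'\le T}\operatorname{Reg}(T')\le\frac H\eta+1+3\lambda T+8nBS\eta T+4B+2B\sqrt{2T\log(n/\delta)}.$$

*Proof.* Fix a player $i$. Given one mean step $P_j$ for each player, define
$$h(x)=\sum_{s\ge0}\Big[L_i(P_i^sx_i,\,P_{-i}^sx_{-i})-L_i(P_i^{s+1}x_i,\,P_{-i}^sx_{-i})\Big].$$
By (3), the series converges absolutely and $|h|\le B$. The function $h$ is multi-affine. Shifting the index gives the Poisson equation
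$$h(x)-h(P_1x_1,\dots,P_nx_n)=L_i(x)-L_i(P_ix_i,x_{-i}).\tag{4}$$

We next bound the change in $h$ when the laws are replaced, one at a time, by $\eta$-close laws. By (1) and (3), replacing an opponent's law changes $h(x)$ by at most $2BS\eta$.

For player $i$'s own law, put $y_s=P_{-i}^sx_{-i}$ and $e_s(y)=L_i((P_i')^sx_i,y)-L_i(P_i^sx_i,y)$. Since $e_0=0$, the change in a partial sum of $h(x)$ is
$$\sum_{s=0}^k[e_s(y_s)-e_{s+1}(y_s)]=\sum_{s=1}^k[e_s(y_s)-e_s(y_{s-1})]-e_{k+1}(y_k).$$
Applying (1) to one opponent at a time bounds its absolute value by $2(n-1)BS\eta+S\eta$. Replacing all the laws therefore changes $h$ by at most $4nBS\eta$, uniformly in $x$.

Let $h_t$ be the function built from the laws of round $t$, and let $\mathbb E_t$ condition on the history through $x^t$. The next strategies are conditionally independent and $h_t$ is multi-affine. Hence (4) gives $g_i^t=h_t(x^t)-\mathbb E_th_t(x^{t+1})$, and
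$$
\begin{aligned}
\sum_{t\le T'}g_i^t={}&h_1(x^1)-h_{T'}(x^{T'+1})+\sum_{t=2}^{T'}(h_t-h_{t-1})(x^t)\\
&+\sum_{t\le T'}\big[h_t(x^{t+1})-\mathbb E_th_t(x^{t+1})\big].
\end{aligned}
$$
The first line is at most $2B+4nBS\eta T$. The second is a martingale whose increments have conditional range of length at most $2B$. By the maximal Azuma–Hoeffding inequality, it stays below $B\sqrt{2T\log(n/\delta)}$ with probability at least $1-\delta/n$. Lemma 3 and a union bound finish the proof. ∎

The proof uses only the conditional means and independence of the next strategies. On a polytope, a player may therefore round each new strategy to a random vertex with the same mean.

### 5.2 Arbitrary deviation classes: a weak reset

**Lemma 5 (Reset estimates).** *Let $0<\lambda<1$.*

*(i) Every trajectory of $P_w$ has length at most $2/\sqrt\lambda$.*

*(ii) If $w_k$ and $w_k'$ are $\eta$-close for $k=1,\dots,s$, then*
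$$\|P_{w_1'}\cdots P_{w_s'}x-P_{w_1}\cdots P_{w_s}x\|\le\eta/\sqrt\lambda.$$

*Proof.* (i) Put $A=\mathbb E_w\phi$ and $\bar P=(I+A)/2$. The linear part of $P_w$ is $1-\lambda$ times that of $\bar P$, and $P_wx-x=(1-\lambda)(\bar Px-x)+\lambda(x^1-x)$. Thus
$$\|P_w^{s+1}x-P_w^sx\|\le(1-\lambda)^s\big(\|\bar P^{s+1}x-\bar P^sx\|+\lambda\big).\tag{5}$$

We have $\bar P^sx=\mathbb EA^Kx$ for $K\sim\operatorname{Bin}(s,\frac12)$. The total variation distance between $\operatorname{Bin}(s,\frac12)$ and $\operatorname{Bin}(s+1,\frac12)$ is half the largest atom of the former. It is therefore at most $1/(2\sqrt{s+1})\le\sqrt{s+1}-\sqrt s$.

For a geometric variable $Y\ge1$ with mean $1/\lambda$,
$$\sum_{s\ge0}(1-\lambda)^s(\sqrt{s+1}-\sqrt s)=\mathbb E\sqrt Y\le\lambda^{-1/2}.$$
Summing (5) gives length at most $1+\lambda^{-1/2}$.

(ii) Sample the random steps of Algorithm 1 independently, starting with the outermost and stopping at the first reset. This record determines the value of the random composition at $x$. By affinity, the mean of that value is $P_{w_1}\cdots P_{w_s}x$.

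The record contains at most $1/(2\lambda)$ sampled deviations in expectation. Hoeffding's lemma, applied to the log density ratio, gives $D_{\rm KL}(w_k'\|w_k)\le\eta^2/2$. By the chain rule, the two laws of the record have divergence at most $\eta^2/(4\lambda)$. Pinsker's inequality then bounds the difference in the expectation of any test by $\eta/\sqrt\lambda$. ∎

**Parameter choice and regret.** In sampled self-play, use Theorem 4 with $B=2/\sqrt\lambda$ and $S=1/\sqrt\lambda$. Choose $\lambda=(nH/T)^{1/3}$ and $\eta=\lambda^2/n$. Then $H/\eta=n\eta T/\lambda=\lambda T$ and $B\sqrt T=2\lambda T/\sqrt{nH}$. The regret is
$$\mathcal O\big((nH)^{1/3}T^{2/3}\sqrt{\log(2/\delta)}\big),$$
which proves the last case of Theorem 1(i).

In averaged mode, $g^t\le\|x^{t+1}-x^t\|$ for every loss sequence. Compare $x^{t+1}=P_t\cdots P_2x^2$ with $x^t=P_{t-1}\cdots P_1x^1$. Each map contracts by $1-\lambda$, so Lemma 5(ii) gives
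$$\|x^{t+1}-x^t\|\le(1-\lambda)^{t-1}+\eta/\sqrt\lambda.$$
With $\lambda=(H/T)^{2/5}$ and $\eta=\lambda^{3/2}$, Lemma 3 yields regret $\mathcal O(H^{2/5}T^{3/5})$. This proves the second claim of Theorem 1(ii).

### 5.3 Arbitrary polytopes: short trajectories

On a disc, averaging the identity with a rotation by a small angle $\alpha$ gives trajectories of length $\Theta(1/\alpha)$. Dimension alone therefore does not bound the length. The number of facets does.

**Theorem 6 (Trajectory length).** *Let $Q$ be as in Proposition 2. For every $A\in\mathcal Z$ and $x\in Q$, the map $P=(I+A)/2$ satisfies*
$$\sum_{s\ge0}\|P^{s+1}x-P^sx\|\le300m^5.$$

The proof is in Appendix A.

**Parameter choice and regret.** By (5) and Lemma 5(ii), condition (3) holds with $B=300M^5+1$ and $S=1/\sqrt\lambda$. Choose $\lambda=(nBH/T)^{2/5}$ and $\eta=H/(\lambda T)$. Theorem 4 gives regret
$$\mathcal O\big((nBH)^{2/5}T^{3/5}+B\sqrt{T\log(2n/\delta)}\big).$$
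With $H=M^2\log T$, this is the polyhedral case of Theorem 1(i).

### 5.4 Perfect-recall EFGs: stable trajectories

Pollatos and Marchesi bound the sensitivity of the limit of a trajectory. We need to bound the sensitivity of all its increments together.

**Theorem 7 (Treeplex trajectory stability).** *Let $Q$ be a treeplex with $m$ terminal sequences, and let $A,A'\in\mathcal Z$ be $\varepsilon$-close. For $x\in Q$, put*
$$d_s=\Big(\frac{I+A'}2\Big)^sx-\Big(\frac{I+A}2\Big)^sx.$$
*Then $\sum_{s\ge0}\|d_{s+1}-d_s\|\le14000\,m^9\varepsilon$. Since $d_0=0$, the same bound holds for every $\|d_s\|$.*

The proof is in Appendix B. From now on, set $B=300M^5$ and $S=14000M^9$.

**Corollary 8 (Time-varying deviations).** *On a treeplex, let $x^{t+1}=\frac12(I+A_t)x^t$ with $A_t\in\mathcal Z$. If $A_{t-1}$ and $A_t$ are $\varepsilon_t$-close, then*
$$\sum_{t\le T}\|x^{t+1}-x^t\|\le B+S\sum_{t=2}^T\varepsilon_t.$$

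*Proof.* Let $\Lambda_t(x)$ be the length of the trajectory of $\frac12(I+A_t)$ from $x$. Then $\|x^{t+1}-x^t\|=\Lambda_t(x^t)-\Lambda_t(x^{t+1})$. Theorems 6 and 7 give $0\le\Lambda_t\le B$ and $|\Lambda_t-\Lambda_{t-1}|\le S\varepsilon_t$. Sum over $t$. ∎

**Parameter choice and regret.** Set $\lambda=0$ and $H=5M^2$, and start from a pure plan. Fix a representing matrix in $\mathcal Z$ for each program. These matrices are nonnegative, so $\eta$-close laws have $\eta$-close mean matrices. Thus (3) holds.

In sampled self-play, Theorem 4 with $\eta=\sqrt{H/(nBST)}$ gives regret $\mathcal O(M^8\sqrt{nT\log(2/\delta)})$. In averaged mode, Lemma 3 and Corollary 8 give, for every loss sequence,
$$\operatorname{Reg}(T)\le H/\eta+1+2B+2S\eta T.$$
This is $\mathcal O(M^{11/2}\sqrt T)$ for $\eta=\sqrt{H/(ST)}$. Parts (i) and (ii) of Theorem 1 follow, apart from the cost per round, which is treated in Section 5.6.

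### 5.5 Self-play below the square root

We now use the log barrier of Pollatos and Marchesi, and give the most recent round extra weight, as in optimistic learning (Syrgkanis et al., 2015). For an affine score $\theta$ on $\mathcal Z$, let
$$A(\theta)=\arg\max_{A\in\mathcal Z,\ A>0}\Big\{\theta(A)+\sum_{a,b}\log A_{ab}\Big\}.$$
Each player updates by
$$A_t=A(\eta R^t+\beta r^t),\qquad x^{t+1}=\tfrac12(x^t+A_tx^t),\tag{6}$$
where $H=M^2\log T$, $\beta=1/(2nS)$ and $\eta=S^{-1}(H/(nT))^{1/3}$. Note that $\eta+\beta\le1$.

*Proof of Theorem 1(iii).* For a direction $V$ tangent to $\mathcal Z$, put $\|V\|_A^2=\sum_{a,b}V_{ab}^2/A_{ab}^2$. Let $\|\xi\|_A^*$ be the dual norm of the linear part of a score $\xi$. If $\|V\|_A\le1$, then $A\pm V\in\mathcal Z$. Hence $\|\xi\|_A^*\le\frac12\operatorname{osc}\xi$.

Differentiating the optimality condition along $A=A(\theta+u\xi)$ gives
$$\Big\|\frac{dA}{du}\Big\|_A=\|\xi\|_A^*,\qquad\frac{d}{du}\xi(A)=(\|\xi\|_A^*)^2.\tag{7}$$
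In particular, each $\log A_{ab}$ moves at speed at most $\|\xi\|^*_A$. If $\operatorname{osc}(\theta-\theta')\le1$, the dual norms at $A(\theta)$ and $A(\theta')$ therefore agree within a factor $\sqrt e$.

For player $i$, put $\bar A_t=A(\eta R^t)$, $\kappa_i^t=\|r^t\|^*_{\bar A_t}$ and $\Delta_i^t=\|x_i^{t+1}-x_i^t\|$. The be-the-leader inequality gives, for every positive $C\in\mathcal Z$,
$$R^T(C)\le\sum_tr^t(\bar A_t)+\frac1\eta\sum_{a,b}\log\frac{A(0)_{ab}}{C_{ab}}.$$
Take $C=(1-1/T)C^*+A(0)/T$, where $C^*$ is a best deviation. By (7), $r^t(A_t)\ge r^t(\bar A_t)+\beta(\kappa_i^t)^2/3$. By (6), $r^t(A_t)\le2\Delta_i^t$. Thus
$$\operatorname{Reg}_i(T)\le\frac H\eta+1+\sum_t\Big(2\Delta_i^t-\frac\beta3(\kappa_i^t)^2\Big).\tag{8}$$

Let $D^t=\sum_j\Delta_j^t$. Multi-affinity and nonexpansiveness give $\operatorname{osc}(r^t-r^{t-1})\le2D^{t-1}$. The scores defining $A_{t-1}$ and $A_t$ differ by $\eta r^t+\beta(r^t-r^{t-1})$. Every score between them differs from $\eta R^t$ by oscillation at most $\eta+\beta\le1$. By (7), the two matrices are $(2\eta\kappa_i^t+\beta D^{t-1})$-close.

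Sum Corollary 8 over the players. Since $nS\beta=1/2$,
$$\sum_tD^t\le nB+2S\eta\sum_{i,t}\kappa_i^t+\frac12\sum_tD^t.$$
Solve for $\sum_tD^t$ and substitute into the sum of (8) over the players. Using $8S\eta\kappa-\beta\kappa^2/3\le96nS^3\eta^2$, we obtain
$$\sum_i\operatorname{Reg}_i(T)\le n\Big(\frac H\eta+1+4B\Big)+96n^2S^3\eta^2T=\mathcal O(n^{4/3}SH^{2/3}T^{1/3}).$$
The identity is a deviation, so every regret is nonnegative and obeys the same bound. ∎

### 5.6 Per-iteration complexity

In an EFG, let $\ell^t$ be the sequence-form loss vector, and maintain $\Gamma=\sum_{s\le t}\ell^s(x^s)^\top$. Up to a common factor, the weight of a program is the product of $e^{-\eta\Gamma_{ja,\sigma}}$ over its plays. As in kernelized multiplicative weights (Farina et al., 2022b), the total weight of the continuations from $(j,\sigma)$ satisfies a recursion:
$$Z(j,\sigma)=\sum_ae^{-\eta\Gamma_{ja,\sigma}}\prod_{j':\,\operatorname{par}(j')=ja}Z(j',\sigma)+\sum_{k:\,\operatorname{par}(k)=\sigma}\ \prod_bZ(j,kb).$$
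Choosing each summand with probability proportional to its value samples a program from $w^t$. Propagating these probabilities forward gives its mean. Either mode of Algorithm 1 thus uses $\mathcal O(M^2)$ real operations per round, counting exponentials and random draws.

On a rational polytope, the sampled mode draws one point from a log-linear density on $\mathcal Z$. This takes polynomial time up to total variation error $\delta/(nT)$ (Lovász and Vempala, 2006), which adds $\delta$ to the failure probability. Rule (6) solves one convex program per round, and our analysis assumes that it is solved exactly.

**Unknown horizons.** Restart the sampled procedure on epochs of length $2^k$, and apply Theorem 4 with $\delta=2^{-k}$. Regret is subadditive over epochs, and the theorem covers every prefix of an epoch. By the Borel–Cantelli lemma, the rates of Theorem 1(i) then hold almost surely for all large $T$, up to logarithmic factors.

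## 6 Conclusion

Players can learn linear correlated equilibria by making one random revision to their previous strategy in each round. In perfect-recall EFGs, this rule uses pure plans and has $\sqrt T$ regret in self-play, with polynomial dependence on the size of the tree. With resets, the same rule converges at a polynomial rate on every polytope and for every finite deviation class.

Our self-play rates are slower than those that Pollatos and Marchesi obtain with exact fixed points. It remains open whether a comparably simple one-step rule can have polylogarithmic regret in EFGs, and whether Algorithm 1 can have $\sqrt T$ regret on all polytopes with polynomial dependence on the number of facets.

## Appendix A. Proof of the Trajectory-Length Bound

Throughout, $m\ge2$. It suffices to prove Theorems 6 and 7 for positive matrices. Indeed, we can mix $A$ and $A'$ with the same small multiple of a positive element of $\mathcal Z$, which preserves closeness, and pass to the limit in each finite partial sum.

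### A.1 Reduction to a rational function

By Auerbach's lemma, $\operatorname{span}(Q-Q)$ has a basis of unit vectors whose coordinate functionals have norm one. These functionals are linear parts of tests, and there are at most $m$ of them. The norm of a vector is at most the sum of the absolute values of its coordinates. Hence it suffices to bound the variation of a single test and multiply by $m$.

Fix $x\in Q$ and a test $f$. Since the affine hull of $Q$ misses the origin, we can write $f(y)=f^\top y$. With $P=(I+A)/2$, define
$$G_A(z)=(1-z)\sum_{s\ge0}f(P^sx)z^s=\frac{p(z)}{q(z)},$$
where
$$p(z)=(1-z)f^\top\operatorname{adj}(I-zP)x,\qquad q(z)=\det(I-zP).$$
Both polynomials have degree at most $m$. For $s\ge1$, the coefficient of $z^s$ in $G_A$ is $f(P^sx)-f(P^{s-1}x)$.

Suppose $G=\sum_sa_sz^s$ is a ratio of polynomials of degree at most $k$ and has no pole in the closed unit disc. Then
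$$\sum_{s\ge1}|a_s|\le\frac12\int_{|z|=1}|G'(z)|\,|dz|\le\pi k\max_{|z|=1}|G(z)|.\tag{9}$$
The first step is Hardy's inequality applied to $G'$ (Duren, 1970, Section 3.6). The second is the lemma of Spijker (1991).

### A.2 Cycle decomposition

Let $A\in\mathcal Z$ be positive. Write $A_J$ for its principal submatrix on $J$. For a proper subset $J$, this submatrix has spectral radius below one, so $\det(I-A_J)>0$. The empty determinant equals one.

For a simple directed cycle $C$ on $\{1,\dots,m\}$, with loops allowed, let $U_C$ be its adjacency matrix and $I_C$ the diagonal indicator of its vertices. Let $J(C)$ be the set of remaining vertices, and put
$$c_C=\det(I-A_{J(C)})\prod_{(a,b)\in C}A_{ab}>0.$$

**Lemma 9.** *There are positive diagonal matrices $D_1,D_2$ such that*
$$D_1AD_2=\sum_Cc_CU_C,\qquad D_1D_2=\sum_Cc_CI_C.\tag{10}$$
*Moreover, every eigenvalue $\nu$ of $P$ satisfies $|1-\zeta\nu|\ge|1-\zeta|/(2m)$ whenever $|\zeta|=1$.*

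*Proof.* By Perron–Frobenius, $\operatorname{adj}(I-A)=yl^\top$ for positive vectors with $Ay=y$ and $l^\top A=l^\top$. Take $D_1=\operatorname{diag}(l)$ and $D_2=\operatorname{diag}(y)$.

The permutation expansion of a cofactor writes $\operatorname{adj}(I-A)_{ba}$ as a sum over simple paths from $b$ to $a$. Each path contributes the product of its entries of $A$, times the principal minor of $I-A$ off the path. Multiplying by $A_{ab}$ closes the path into a cycle, which gives the first identity. Taking row sums gives the second.

Let $\Omega$ be the set of roots of unity of order at most $m$. On the vertices of $C$, the matrix $U_C$ is unitary with eigenvalues in $\Omega$. If $AD_2v=\alpha D_2v$ with $v\ne0$, then
$$\alpha=\frac{\sum_Cc_C\,v^*U_Cv}{\sum_Cc_C\,v^*I_Cv}\in\operatorname{conv}\Omega.$$

For $\omega\in\Omega\setminus\{1\}$, the point $\nu=(1+\omega)/2$ has $|\nu|=\cos\gamma$ and $|1-\nu|=\sin\gamma$ for some $\gamma\in[\pi/m,\pi/2]$. Since $\cot(\gamma/2)\le m$, it satisfies $|1-\nu|\le m(1-|\nu|)$. This inequality defines a convex set that also contains $1$, so it holds for every eigenvalue of $P$. Finally,
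$$|1-\zeta|\le|1-\zeta\nu|+|1-\nu|\le(1+m)|1-\zeta\nu|.\qquad∎$$

### A.3 The bound on the unit circle

**Lemma 10.** *The function $G_A$ has no pole in the closed unit disc, and $|G_A|\le90m^3$ on the unit circle.*

*Proof.* Since $0\le f\le1$ on $Q$, we have $|G_A(z)|\le|1-z|/(1-|z|)$ in the open disc.

Fix $\zeta\ne1$ on the circle. Put $\tau=|1-\zeta|$ and $\rho=\tau/(6m^2)$. Let $E$ be the closed disc with radius $\rho$ and center $(1-\rho-\rho/m)\zeta$. For $z\in E$,
$$1-|z|\ge\rho/m,\qquad|z-\zeta|\le3\rho,\qquad|1-z|\le2\tau.$$
Thus $|G_A|\le12m^3$ on $E$.

Factor $q(z)=\prod_\nu(1-z\nu)$ over the eigenvalues of $P$. By Lemma 9, for $z\in E$,
$$|q(z)|\le(1+6m\rho/\tau)^m|q(\zeta)|\le e\,|q(\zeta)|.$$
Hence $|p|\le12e\,m^3|q(\zeta)|$ on $E$.

The point $\zeta$ lies at distance $(1+1/m)\rho$ from the center $z_0$ of $E$. The maximum principle for $p(z)/(z-z_0)^m$ outside $E$ gives $|p(\zeta)|\le(1+1/m)^m\max_E|p|$. Therefore $|G_A(\zeta)|\le12e^2m^3\le90m^3$. A rational function bounded on the rest of the circle has no pole at $1$. ∎

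*Proof of Theorem 6.* By (9) and Lemma 10, each test has variation at most $90\pi m^4$ along the trajectory. Multiplying by $m$ gives at most $300m^5$. ∎

## Appendix B. From the Trace Inequality to Trajectory Stability

Let $Q$ be a treeplex and let $A\in\mathcal Z$ be positive. Let $V$ be a direction tangent to $\mathcal Z$ with $|V|\le A$ entrywise, so that $A\pm V\in\mathcal Z$. A dot denotes the derivative along $A+uV$ at $u=0$.

**Lemma 11 (Stable cycle weights).** *Every cycle satisfies $|\dot c_C|\le m\,c_C$.*

*Proof.* Let $J$ be a nonempty proper set of coordinates. The norm of Proposition 2(ii) restricts to a norm of the same kind on $\mathbb R^J$. Coordinate projection is nonexpansive, so $A_J$ and $(A\pm V)_J$ are nonexpansive.

For $0<\gamma<1$, apply the trace inequality with $X=\gamma A_J$ and $Y=\gamma(A\pm V)_J$. It gives
$$|J|\mp\gamma\operatorname{tr}\big((I-\gamma A_J)^{-1}V_J\big)\ge0.$$
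Let $\gamma\to1$. By Jacobi's formula, the logarithmic derivative of $\det(I-A_J)$ has absolute value at most $|J|$. Each entry of $A$ has logarithmic derivative of absolute value at most one. The factors of $c_C$ therefore contribute at most $|J(C)|+|C|=m$. ∎

**Lemma 12 (Stable denominator at every frequency).** *If $|\zeta|=1$ and $\zeta\ne1$, then $|\dot q(\zeta)|\le2m^3|q(\zeta)|$.*

*Proof.* By (10),
$$K:=D_1(I-\zeta P)D_2=\sum_Cc_CK_C,\qquad K_C=I_C-\tfrac\zeta2(I_C+U_C).$$
For $v\in\mathbb C^m$, each $v^*K_Cv$ is a nonnegative combination of the numbers $1-\zeta(1+\omega)/2$ with $\omega\in\Omega$.

For $\omega\ne1$, we have $|1+\omega|/2\le\cos(\pi/m)$, so the argument of this number has absolute value at most $\pi/2-\pi/m$. The remaining number, $1-\zeta$, has argument in $(-\pi/2,\pi/2)$. All of them therefore lie in one sector of opening at most $\pi-\pi/m$. Projecting onto its bisector gives
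$$|v^*Kv|\ge\sin\Big(\frac\pi{2m}\Big)\sum_Cc_C|v^*K_Cv|\ge\frac1m\sum_Cc_C|v^*K_Cv|.$$
The loops make the last sum positive for $v\ne0$.

The matrices $K_C$ do not depend on $A$. Lemma 11 thus gives $|v^*\dot Kv|\le m^2|v^*Kv|$. Applying this to eigenvectors shows that every eigenvalue of $K^{-1}\dot K$ has modulus at most $m^2$. Hence the logarithmic derivative of $\det K$ has modulus at most $m^3$.

By (10) and Lemma 11, the logarithmic derivative of $\det(D_1D_2)$ has modulus at most $m^2$. The claim follows from $q(\zeta)=\det K/\det(D_1D_2)$. ∎

*Proof of Theorem 7.* We first bound $\dot G_A$, using the Bernstein step of Pollatos and Marchesi at each frequency. Fix $\zeta\ne1$ on the unit circle, and let $p_u,q_u$ be the values of $p(\zeta),q(\zeta)$ for the matrix $A+uV$.

For real $|u|\le1/2$, this matrix is positive and $|V|\le2(A+uV)$. Lemma 12 then gives $|\partial_uq_u|\le4m^3|q_u|$. On the interval $|u|\le1/(4m^3)$, we therefore have $|q_u|\le e|q_0|$. By Lemma 10, $|p_u|\le90e\,m^3|q_0|$ there.

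The function $u\mapsto p_u$ is a polynomial of degree at most $m$. Bernstein's inequality states that $|F'(0)|\le m\max_{[-1,1]}|F|$ for every complex polynomial $F$ of such degree (Borwein and Erdélyi, 1995, Section 5.1). After rescaling, it gives $|\dot p(\zeta)|\le360e\,m^7|q_0|$. The quotient rule and Lemmas 10 and 12 yield
$$|\dot G_A(\zeta)|\le360e\,m^7+180m^6\le1100m^7.$$

Suppose $\varepsilon\le1$. Then $|A'-A|\le(e^\varepsilon-1)\min(A,A')\le2\varepsilon\min(A,A')$ entrywise. Integrating the last bound along the segment from $A$ to $A'$ gives
$$|G_{A'}-G_A|\le2200m^7\varepsilon$$
on the unit circle, including at $1$ by continuity.

This difference is a rational function of degree at most $2m$, with no pole in the closed disc. Its coefficient of $z^s$ is $f^\top(d_s-d_{s-1})$ for $s\ge1$. By (9),
$$\sum_{s\ge1}|f^\top(d_s-d_{s-1})|\le4400\pi\,m^8\varepsilon.$$
Multiplying by $m$, as in Appendix A.1, gives at most $14000m^9\varepsilon$.

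If $\varepsilon>1$, apply Theorem 6 to both trajectories. The sum is then at most $600m^5$, which is smaller than the claimed bound. ∎
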